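\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbf P}
\newcommand{\Sh}{\hat\Sigma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The price of convexity in sparse principal component detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse principal component in dimension $p$ can be detected from $n\gtrsim k\log p$ Gaussian observations at signal strength $\sqrt{k\log p/n}$, but the known efficient tests need about $(k\wedge\sqrt p)/\sqrt n$. We prove, with no complexity assumption, that this loss persists for convex programs that need not be semidefinite. Consider a test whose acceptance region is a projection of a convex set defined by a linear matrix inequality and polynomially many polynomial inequalities. The inequalities need not be convex individually. Suppose that $n$ and $p$ are at most polynomial in $k$, that the degrees are $k^{o(1)}$, and that the number of variables and the order of the matrix are $\exp(k^{o(1)})$. If the test has small level and keeps its power when the region is slightly dilated, then it needs signal strength $k^{-o(1)}(k\wedge\sqrt p)/\sqrt n$. We also prove that every relaxation of the sparse eigenvalue given by a concave polynomial matrix inequality of degree $m$ and size $r\ge n\vee p$ has null expectation at least $1+c(k\wedge\sqrt p)/(m^9\log^6r\,\sqrt n)$. It follows that the correlation polytope has no polynomial-size formulation with convex polynomial constraints of bounded degree.
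\end{abstract}

\noindent\emph{Keywords:} High-dimensional detection, sparse principal component analysis, convex relaxation, extended formulations, polynomial threshold functions.

\section{Introduction}

Convex optimization is the usual way to make a high-dimensional procedure computable, and it often costs some statistical accuracy [Chandrasekaran and Jordan (2013)]. Sparse principal component detection is the standard example. Berthet and Rigollet (2013a) showed that, for $p\ge k^{2+\varepsilon}$ and $n\gtrsim k\log p$, the optimal detection level is of order $\sqrt{k\log p/n}$. It is attained by the $k$-sparse eigenvalue $\lambda^k_{\max}$. Their efficient statistics, $\mathsf{SDP}_k$ and $\mathsf{MDP}_k$, lose a factor $\sqrt k$. They showed that the loss is real for these two statistics if planted clique is hard, and asked whether it affects every efficient test.

Two kinds of answers have been given. Reductions cover all polynomial time tests, but they assume the planted clique conjecture [Berthet and Rigollet (2013b), Gao, Ma and Zhou (2017), Brennan and Bresler (2019)]. Unconditional results cover particular methods: the basic semidefinite program (SDP) [Krauthgamer, Nadler and Vilenchik (2015)], the sum-of-squares hierarchy [Ma and Wigderson (2015), Hopkins et al.\ (2017), Potechin and Rajendran (2020)] and low-degree polynomials [Ding et al.\ (2019)]. They leave open whether a better designed convex program could close the gap.

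The theory of extended formulations studies all programs of a given size, whatever auxiliary variables they use. Its lower bounds concern linear programs [Yannakakis (1991), Fiorini et al.\ (2015)] and SDPs [Lee, Raghavendra and Steurer (2015), Kothari and Lin (2026), OpenAI (2026)]. Brown-Cohen and Raghavendra (2019) treat linear programs on random instances. These proofs use the algebra of the positive orthant or of the semidefinite cone, which a general convex constraint does not have. For instance, a convex polynomial may have no sum-of-squares proof of its convexity [Ahmadi and Parrilo (2012)], and hyperbolic cubics already certify inequalities that are not sums of squares [Saunderson (2019)]. A convex set may also be described by inequalities that are not convex themselves [Lasserre (2010)]. We know of no earlier superpolynomial lower bound for lifts with such constraints, even in the worst case.

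We prove two such bounds. Theorem~\ref{THtests} is about tests. The acceptance region may be the projection of \emph{any} convex set described by polynomial inequalities of moderate degree and a linear matrix inequality. When the number of inequalities and the dimensions $n,p$ are polynomial in $k$, no such test that works with a small margin improves on $(k\wedge\sqrt p)/\sqrt n$ by a power of $k$. A linear program attains this level up to a logarithmic factor. Theorem~\ref{THrelax} is about relaxations of $\lambda^k_{\max}$, where the data enter the objective. It requires the constraints to be concave, but it needs no margin and allows $\exp(k^c)$ of them.

The first proof uses convexity in a simple way. An average of feasible points is feasible, so the auxiliary variables that certify acceptance can be smoothed, and then replaced by low-degree polynomials of the data. Each constraint becomes a polynomial inequality that almost always holds under the null hypothesis. The difficulty is to show that all of them still hold under the alternative. Known methods for polynomial threshold functions [Kane (2011a, 2011b), Diakonikolas et al.\ (2025)] compare two distributions with an additive error, and here that error is too large for a union bound. Our main new tool, Theorem~\ref{THtransfer}, raises the error to any power by minimizing the polynomial over a random torus. The second proof uses pseudo-calibration [Barak et al.\ (2019)], with tangent planes in place of an analysis of moment matrices.

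Section~\ref{SECpb} defines the classes of programs, and Section~\ref{SECgauss} collects the Gaussian tools. Section~\ref{SECshift} compares polynomial inequalities under the two hypotheses. Tests are treated in Section~\ref{SECtests} and relaxations in Section~\ref{SECrelax}.

\medskip
\textsc{Notation.} We write $|\cdot|$ and $\ip{\cdot,\cdot}$ for the Euclidean norm and inner product of vectors, matrices and tensors, and $|\cdot|_{\rm op}$ for the operator norm. For a random element $F$, set $\|F\|_q=(\E|F|^q)^{1/q}$. The space of symmetric $p\times p$ matrices is $\mathbf S_p$, and $k_*=k\wedge\sqrt p$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Statement of the problem}\label{SECpb}

Let $p\ge3$ and $1\le k\le p$. We observe a matrix $X\in\R^{n\times p}$ with i.i.d.\ rows. Under $\Pro_0$ the rows are $\mathcal N(0,I)$. Under $\Pro_v$ they are $\mathcal N(0,I+\theta vv^\top)$, where $\theta>0$ and $v$ is a $k$-sparse unit vector. Put
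\[
\Sh=X^\top X/n,\qquad \Xi=\Sh-I .
\]
Our lower bounds use only the set $\cV_k$ of vectors with exactly $k$ nonzero entries, all equal to $\pm k^{-1/2}$. Let $\Pro_1$ be the average of $\Pro_v$ over $v\in\cV_k$.

\begin{defin}\label{DEFlift}
A set $\cA\subset\mathbf S_p$ has a \emph{convex lift of type $(s,m,r)$} if $\cA=\pi(K)$, where $\pi$ is affine and
\[
K=\{x\in\R^N:\ g_1(x)\ge0,\dots,g_s(x)\ge0,\ A(x)\succeq0\}
\]
is convex. Here $s,m\ge1$, the $g_i$ are polynomials of degree at most $m$, the map $A$ is affine with values in symmetric matrices of order at most $r$, and $N\le r$.
\end{defin}

Only $K$ itself has to be convex. The coefficients are arbitrary real numbers and may depend on $(n,p,k,\theta)$. The definition includes linear, second-order cone and semidefinite constraints, convex polynomial constraints, and hyperbolicity cones of degree at most $m$.

A test accepts the null hypothesis when $\Sh\in\cA$. For $\gamma\in(0,1)$, let
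\[
\cA^\gamma=I+(1+\gamma)(\cA-I).
\]
We say that $\cA$ \emph{discriminates with margin $\gamma$} if $\Pro_0(\Sh\notin\cA)\le\gamma^4$ and $\Pro_v(\Sh\in\cA^\gamma)\le1/2$ for every $k$-sparse unit vector $v$. For the region $\{\lambda^k_{\max}\le1+\tau\}$, dilation only replaces $\tau$ by $(1+\gamma)\tau$. By Propositions 4.1 and 4.2 of Berthet and Rigollet (2013a), a fixed margin therefore does not change the optimal rate.

\begin{defin}\label{DEFrelax}
A \emph{relaxation of type $(m,r)$} is a function
\[
\varphi(S)=\sup\{\ip{S,\pi(x)}:\ x\in\R^N,\ A(x)\succeq0\},\qquad S\in\mathbf S_p,
\]
where $\pi$ is affine, $N\le r$, and every $vv^\top$ with $v\in\cV_k$ is the image of a feasible point. Here $A$ is a symmetric matrix polynomial of order at most $r$ and degree at most $m$, with $m\ge1$. It is required to be \emph{concave}: $x\mapsto u^\top A(x)u$ is concave for every $u$.
\end{defin}

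Taking $A$ block diagonal gives any combination of convex polynomial constraints and linear matrix inequalities. The statistic $\mathsf{SDP}_k$ is a relaxation of type $(1,Cp^2)$. For SDPs, duality links the two definitions. For general convex programs it does not, and we need two different proofs.

\section{Link with Gaussian analysis}\label{SECgauss}

\subsection{The spike as a random shift}

Let $G$ be a standard Gaussian vector in $\R^M$, and let $h$ be an independent random vector with finite moments. With $h'$ an independent copy of $h$, define
\[
\kappa_q=\|\ip{h,h'}\|_q^{1/2}.
\]
In our problem $M=np$. The matrix $X$ is distributed as $G$ under $\Pro_0$ and as $G+h$ under $\Pro_1$, where
\begin{equation}\label{EQh}
h=\sqrt\theta\,\xi v^\top,\qquad \xi\sim\mathcal N(0,I_n),\quad v\text{ uniform on }\cV_k,
\end{equation}
and $\xi,v$ are independent.

\begin{lem}\label{LEMkappa}
For the shift \eqref{EQh} and $q\ge2$, we have $\kappa_q^2\le2q^2\theta\sqrt n/k_*$.
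\end{lem}

\begin{proof}
We have $\ip{h,h'}=\theta\ip{\xi,\xi'}\ip{v,v'}$, and $\|\ip{\xi,\xi'}\|_q\le q\sqrt n$ by hypercontractivity. Let $H$ be the number of coordinates common to the supports of $v$ and $v'$. Negative association gives $\E e^H\le\exp(2k^2/p)$, so $\|H\|_q\le2k^2/p+q$. By Khintchine's inequality,
\[
\|\ip{v,v'}\|_q^2\le q\|H\|_q/k^2\le2q^2/k_*^2.\qedhere
\]
\end{proof}

\begin{lem}\label{LEMtensor}
Let $V$ be a fixed tensor of order at least $j\ge1$, and let $V[h^{\otimes j}]$ be its contraction with $j$ copies of $h$. For every integer $q\ge1$,
\[
\|V[h^{\otimes j}]\|_{2q}\le\kappa_{2jq}^{\,j}|V|.
\]
\end{lem}

\begin{proof}
View $V$ as a linear map on tensors of order $j$. Then $|V[h^{\otimes j}]|^{2q}=\ip{(V^*V)^{\otimes q},h^{\otimes2jq}}$. Take expectations, and use $|V^*V|\le|V|^2$ and $|\E h^{\otimes2jq}|^2=\E\ip{h,h'}^{2jq}$.
\end{proof}

\subsection{Smoothing}

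We recall some standard facts; see Janson (1997). For a square integrable $F$ with values in a Euclidean space, let $F_j$ be its Hermite component of degree $j$, and let $F_{\le d}=\sum_{j\le d}F_j$. The Ornstein--Uhlenbeck operator
\[
T_\delta F(x)=\E F\big(e^{-\delta}x+\sqrt{1-e^{-2\delta}}\,G\big)
\]
is self-adjoint, contracts every $L^q$, and multiplies $F_j$ by $e^{-\delta j}$. Hypercontractivity states that $\|T_\delta F\|_q\le\|F\|_2$ when $e^{2\delta}\ge q-1\ge1$. It implies
\begin{equation}\label{EQhyper}
\|F_j\|_q\le q^{j/2}\|F_j\|_2,\qquad \|F_{\le d}\|_8\le C^d\|F_{\le d}\|_1.
\end{equation}
As a function of $X$, the matrix $\Xi$ has only a component of degree two.

Smoothing makes a positive semidefinite function close to a low-degree sum of squares. Approximations of this kind underlie the SDP lower bounds of Lee, Raghavendra and Steurer (2015), and noise operators also appear in the lifting theorem of Kothari and Lin (2026). We give a short proof of the version we need.

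\begin{lem}\label{LEMsquare}
Let $B$ be a measurable function on $\R^M$ with values in symmetric matrices of order at most $r$, and suppose $0\preceq B\preceq I$. For every $\delta>0$ and integer $J\ge1$, there is a matrix polynomial $Q$ of degree at most $2\lceil J^2/\delta\rceil$ such that $Q\succeq0$ everywhere and $\|T_\delta B-Q\|_1\le4re^{-J}$.
\end{lem}

\begin{proof}
Set $B^{(0)}=B$, $Y^{(i)}=T_{\delta/J}B^{(i-1)}$ and $B^{(i)}=4Y^{(i)}(I-Y^{(i)})$. By induction all these matrices lie between $0$ and $I$. Since $Y^{(i)}=(Y^{(i)})^2+B^{(i)}/4$,
\[
T_\delta B=\sum_{i=1}^J4^{1-i}\,T_{\delta(1-i/J)}\big[(Y^{(i)})^2\big]+4^{-J}B^{(J)}.
\]
Define $Q$ by dropping the last term and replacing $Y^{(i)}$ by $Y^{(i)}_{\le d}$, where $d=\lceil J^2/\delta\rceil$. It has the stated degree and is positive semidefinite. We have $\|Y^{(i)}-Y^{(i)}_{\le d}\|_2\le\sqrt r\,e^{-J}$, so each square changes by at most $2re^{-J}$ in $L^1$. The total error is at most $\frac83re^{-J}+\sqrt r\,4^{-J}$.
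\end{proof}

\section{Polynomial inequalities under a random shift}\label{SECshift}

In this section $h$ is any random vector with finite moments, independent of all the Gaussian vectors.

\subsection{A comparison with relative error}

The next proof builds on the circle argument and the derivative estimates of Kane (2011a, 2011b). What matters for us is that the error $\tau$ is multiplied by the probability of a larger event of the same kind.

\begin{prop}\label{PROPstep}
Let $U\subset\R^M$ be an open set whose boundary lies in the zero set of a nonzero polynomial $P$ of degree at most $\Delta$. Let $q\ge1$ be an integer, let $\kappa\ge\kappa_{2q\Delta}$ be positive, and put $\tau=C\Delta^3\kappa$. Then, with $G'$ an independent copy of $G$,
\[
\Pro(G+h\in U)\le\Pro(G\in U)+\Delta^2e^{-2q}+\tau\,\Pro\big(\exists\,\omega:\ G\cos\omega+G'\sin\omega+h\in U\big).
\]
\end{prop}

\begin{proof}
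Let $L=1/(25\kappa)$, $a_i=|\nabla^iP(G)|$ and $b_i=|\nabla^iP(G+h)|$. Consider the conditions
\begin{align}
|\nabla^{i+j}P(G)[h^{\otimes j}]|&\le(e\kappa)^ja_{i+j}&&\text{for all }i\ge0,\ j\ge1,\label{EQtyp}\\
b_{i+1}&\le Lb_i&&\text{for all }0\le i<\Delta.\label{EQreg}
\end{align}
By Lemma~\ref{LEMtensor}, applied given $G$, and Markov's inequality, \eqref{EQtyp} fails with probability at most $\Delta^2e^{-2q}$.

Suppose that both conditions hold, and let $a=\max_ia_i(2L)^{-i}>0$. For $z\in[0,1]$, Taylor's formula and \eqref{EQtyp} give
\begin{equation}\label{EQtaylor}
|\nabla^iP(G+zh)-\nabla^iP(G)|\le a(2L)^i(e^{2e\kappa L}-1)\le a(2L)^i/4.
\end{equation}
If the maximum defining $a$ were attained at some $i\ge1$, we would have $b_i\ge\frac34a(2L)^i$ and $b_{i-1}\le\frac54a(2L)^{i-1}$, contradicting \eqref{EQreg}. Hence $a=|P(G)|$. By \eqref{EQtaylor} with $i=0$, the polynomial $P$ has no zero on the segment from $G$ to $G+h$. So $G+h\in U$ implies $G\in U$.

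It remains to bound, for each $i<\Delta$, the probability of the event
\[
\mathcal F_i=\{G+h\in U,\ b_{i+1}>Lb_i\}.
\]
Let $\zeta$ be an independent standard Gaussian tensor of order $i$, and put
\[
x(\omega)=G\cos\omega+G'\sin\omega+h,\qquad\psi(\omega)=\ip{\nabla^iP(x(\omega)),\zeta}.
\]
Given $(G,h)$, the variable $\psi(0)$ is $\mathcal N(0,b_i^2)$. The variable $\psi'(0)=\nabla^{i+1}P(G+h)[\zeta,G']$ has second moment $b_{i+1}^2$ and fourth moment at most $9b_{i+1}^4$. On $\mathcal F_i$, the Paley--Zygmund inequality gives $|\psi'(0)|>b_{i+1}/2$ with conditional probability at least $1/16$, while $|\psi(0)|>3b_i$ has conditional probability below $1/32$. Therefore
\[
\Pro(\mathcal F_i)\le32\,\Pro\big(x(0)\in U,\ |\psi'(0)|>L|\psi(0)|/6\big).
\]
The law of $(x(\omega),x'(\omega),\zeta)$ does not depend on $\omega$, so we may replace $0$ by a uniform angle. The function $\psi$ is a trigonometric polynomial of degree at most $\Delta$. By Lemma~\ref{LEMtrig}, the inequality $|\psi'|>L|\psi|/6$ holds on at most a fraction $48\Delta^2/L$ of the circle. Thus
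\[
\Pro(\mathcal F_i)\le C\Delta^2\kappa\,\Pro(\exists\,\omega:\ x(\omega)\in U).
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Iteration on a random torus}

Let $G_1,G_1',\dots,G_R,G_R'$ be independent copies of $G$. For $\omega\in[0,2\pi]^R$, put
\[
W(\omega)=R^{-1/2}\sum_{i=1}^R(G_i\cos\omega_i+G_i'\sin\omega_i).
\]
Each $W(\omega)$ is a standard Gaussian vector.

\begin{theorem}\label{THtransfer}
Let $d,R,q\ge1$ be integers, and let $f$ be a polynomial of degree at most $d$. Put $\Delta=(3dR)^{R+1}$, and let $\tau\in(0,1/2]$ satisfy $\tau\ge C\Delta^3\sqrt R\,\kappa_{2q\Delta}$. Then
\[
\Pro\big(f(G+h)<0\big)\le2\,\Pro\Big(\min_\omega f(W(\omega))<0\Big)+2\Delta^2e^{-2q}+\tau^R.
\]
\end{theorem}

The proof needs a bound on the algebraic complexity of a minimum over angles.

\begin{lem}\label{LEMelim}
Let $F_w(\omega)$ be a polynomial of degree at most $d$ in $w\in\R^M$, and a real trigonometric polynomial of degree at most $d$ in each of $j\ge0$ angles. Then $\{w:\min_\omega F_w(\omega)<0\}$ is an increasing union of open sets, each with boundary in the zero set of a nonzero polynomial of degree at most $d(2dj+1)^{j+1}$.
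\end{lem}

\begin{proof}
The case $j=0$ is immediate. For $j\ge1$, put $z_i=e^{\mathrm i\omega_i}$ and multiply by $(z_1\cdots z_j)^d$. This identifies complex trigonometric polynomials with the space $\mathcal P$ of polynomials of degree at most $2d$ in each $z_i$. Consider the variety
\[
\{(F,z)\in\mathcal P\times\mathbf C^j:\ F(z)=0,\ \nabla F(z)=0\}.
\]
For each $z$ these are $j+1$ independent linear conditions on $F$, so the variety has dimension $\dim\mathcal P-1$. We use three facts from Heintz (1983): the degree of a variety is at most the product of the degrees of its equations; linear projection does not increase the degree; and a proper subvariety lies in a hypersurface of no larger degree. They give a nonzero polynomial $\Phi$ on $\mathcal P$, of degree at most $(2dj+1)^{j+1}$, that vanishes on the projection of the variety. Real trigonometric polynomials are a real form of $\mathcal P$. Taking a real or imaginary part, we may thus regard $\Phi$ as a nonzero real polynomial on them. It vanishes at every $F$ with $\min F=0$.

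Strictly positive trigonometric polynomials form an open set. Choose one of them, $F^+$, at which the leading homogeneous part of $\Phi$ is nonzero. Then $\epsilon\mapsto\Phi(F_0+\epsilon F^+)$ is a nonzero polynomial. So for all small $\epsilon>0$, the polynomial $w\mapsto\Phi(F_w+\epsilon F^+)$ is nonzero. It vanishes on the boundary of $\{w:\min(F_w+\epsilon F^+)<0\}$, and these sets increase to the required set as $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THtransfer}]
For $0\le j\le R$, let $\cE_j(h)$ be the event that $f(W(\omega)+h)<0$ for some $\omega$ with $\omega_{j+1}=\dots=\omega_R=0$. Fix $j<R$ and condition on $(G_i,G_i')$ for all $i\ne j+1$. Then
\begin{align*}
\cE_j(h)&=\{G_{j+1}+\sqrt R\,h\in U\},\qquad \cE_j(0)=\{G_{j+1}\in U\},\\
\cE_{j+1}(h)&=\{\exists\,\omega:\ G_{j+1}\cos\omega+G'_{j+1}\sin\omega+\sqrt R\,h\in U\},
\end{align*}
where $U$ is a set of the form in Lemma~\ref{LEMelim} that does not depend on $h$. The degree in that lemma is at most $\Delta$. Apply Proposition~\ref{PROPstep}, with the shift $\sqrt R\,h$, to the sets that increase to $U$. Passing to the limit and averaging gives
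\[
\Pro(\cE_j(h))\le\Pro(\cE_R(0))+\Delta^2e^{-2q}+\tau\,\Pro(\cE_{j+1}(h)).
\]
Iterate from $j=0$ to $R-1$, and note that $\Pro(\cE_0(h))=\Pro(f(G+h)<0)$.
\end{proof}

\section{Lower bounds for convex tests}\label{SECtests}

\begin{theorem}\label{THtests}
There is an absolute constant $C_*$ with the following property. Let $\gamma\in(0,1)$, and let $\cA$ have a convex lift of type $(s,m,r)$ with $r\ge\max(n,p,s,1/\gamma)$. Put $\ell=\log(3m\gamma^{-1}\log r)$ and suppose that
\begin{equation}\label{EQtheta}
\theta\le\frac{k\wedge\sqrt p}{\sqrt n}\,\exp\Big\{-C_*\big(\ell+\sqrt{\ell\log s}\big)\Big\}.
\end{equation}
If $\Pro_0(\Sh\notin\cA)\le\gamma^4$, then $\Pro_1(\Sh\notin\cA^\gamma)\le C_*\gamma$.
\end{theorem}

\begin{proof}
We may assume that $\gamma$ is below a small absolute constant, since otherwise the conclusion is trivial. In particular $r$ is large. Norms and expectations are taken under $\Pro_0$.

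\emph{Step 1: a certificate for every sample.} Let
\[
K_0=\{x\in K:\ |x|\le\varrho,\ |\pi(x)-I|\le r^4\},\qquad\cC=\pi(K_0)-I.
\]
Both sets are compact and convex. Since $\E|\Xi|^2\le2r^2$, we have $\Pro_0(\Xi\notin\cC)\le3\gamma^4$ for $\varrho$ large enough. By Lemma~\ref{LEMgauge}, $\cC$ contains the ball of radius $c/\sqrt n$ about $0$, and its gauge $\nu$ satisfies $\|\nu(\Xi)\|_2\le2$. Hence $\sigma=1\vee\nu(\Xi)$ satisfies
\begin{equation}\label{EQsigma}
\|\sigma\|_2\le3,\qquad\E(\sigma-1)\le4\gamma^2.
\end{equation}

From now on we work in the affine hull of $K_0$, normalized as in Lemma~\ref{LEMjohn}. Thus $K_0$ contains the unit ball and lies in the ball of radius $r$. Also $A(0)=I$ and $|A(x)-I|_{\rm op}\le|x|$.

Let $x(X)$ be the point of least norm in $K_0$ with $\pi(x)=I+\Xi/\sigma$, and put $w=\sigma x$. The pair $(\sigma,w)$ is a measurable function of $X$ with values in the closed convex cone
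\[
\mathcal K=\{(t,tx):\ t\ge0,\ x\in K_0\}.
\]
The maps $\Lambda(t,y)=t\,(\pi(y/t)-I)$ and $\hat A(t,y)=tA(y/t)$ extend to linear maps of $(t,y)$, and $\Lambda(\sigma,w)=\Xi$.

\emph{Step 2: a polynomial certificate.} Set
\[
\delta=\gamma/8,\qquad\eta=r^{-7},\qquad R=\big\lceil1+\sqrt{\ell^{-1}\log s}\,\big\rceil,\qquad d=\lceil C(\gamma^{-1}\log r)^2\rceil,
\]
with $C$ large. Note that $R\le3\log r$. Let $(\bar\sigma,\bar w)=T_\delta(\sigma,w)$, and let $(\tilde\sigma,\tilde w)$ be its truncation to degree $d$. By convexity, $(\bar\sigma,\bar w)\in\mathcal K$ and $\bar\sigma\ge1$. By linearity,
\begin{equation}\label{EQlin}
\Lambda(\tilde\sigma,\tilde w)=e^{-2\delta}\,\Xi\qquad\text{for every }X.
\end{equation}

Let $\mathrm{err}=|\tilde\sigma-\bar\sigma|+|\tilde w-\bar w|$. A Hermite component of degree $j$, evaluated at $W(\omega)$, is a trigonometric polynomial with at most $(2j+1)^R$ frequencies. Its supremum is therefore at most $(2j+1)^{R/2}$ times its root mean square on the torus. Since $\|(\sigma,w)\|_2\le6r$, our choice of $d$ gives
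\begin{equation}\label{EQerr}
\E\operatorname*{ess\,sup}_\omega\mathrm{err}(W(\omega))\le Cr\sum_{j>d}(2j+1)^{R/2}e^{-\delta j}\le r^{-12}.
\end{equation}
In particular $\E\,\mathrm{err}\le r^{-12}$.

\emph{Step 3: the constraints under the null.} Our candidate point is $x'=\tilde w/(\tilde\sigma+\eta)$. For $1\le i\le s$, define
\[
f_i=(\tilde\sigma+\eta)^m\,g_i\big(\tilde w/(\tilde\sigma+\eta)\big),
\]
which is a polynomial in $X$ of degree at most $md$. Suppose that $\mathrm{err}\le\eta$. Since $K_0$ contains the unit ball, $(\tilde\sigma-\bar\sigma+\eta,\tilde w-\bar w)\in\mathcal K$. Adding $(\bar\sigma,\bar w)$ shows that $\tilde\sigma+\eta\ge1$ and $x'\in K_0$, so $f_i\ge0$. By \eqref{EQerr} and the continuity of $f_i$,
\begin{equation}\label{EQnull}
\Pro\Big(\min_\omega f_i(W(\omega))<0\Big)\le r^{-5},\qquad1\le i\le s.
\end{equation}

For the matrix inequality, note that $0\preceq\hat A(\sigma,w)\preceq(r+1)\sigma I$. Apply Lemma~\ref{LEMsquare}, with $J=\lceil30\log r\rceil$, to
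\[
B=\mathbf 1\{\sigma\le r^{14}\}\,\hat A(\sigma,w)\big/\big((r+1)r^{14}\big),
\]
and undo the scaling. We obtain a polynomial $Q\succeq0$ of degree at most $d$ with
\[
\|\hat A(\tilde\sigma,\tilde w)-Q\|_1\le3r^{-11}.
\]
Indeed, the cutoff on $\sigma$, the lemma and the truncation each contribute at most $r^{-11}$, by \eqref{EQsigma} and \eqref{EQerr}. Define two more polynomials, of degree at most $2d$:
\[
f_{s+1}=\eta^2-|\hat A(\tilde\sigma,\tilde w)-Q|^2,\qquad f_{s+2}=(\gamma/4)^2-(\tilde\sigma-1)^2.
\]
Since $\E|\tilde\sigma-1|\le4\gamma^2+r^{-12}$, Markov's inequality gives
\begin{equation}\label{EQnull2}
\Pro_0(f_{s+1}<0)+\Pro_0(f_{s+2}<0)\le C\gamma.
\end{equation}

\emph{Step 4: the constraints under the alternative.} Put $\Delta=(6mdR)^{R+1}$ and $q=\lceil\log(r^2\Delta)\rceil$. Then $\Delta^2e^{-2q}\le r^{-4}$ and $q\Delta\le e^{CR\ell}$. Also $R\ell\le2\ell+\sqrt{\ell\log s}$. If $C_*$ is large enough, Lemma~\ref{LEMkappa} and \eqref{EQtheta} give
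\[
C\Delta^3\sqrt R\,\kappa_{2q\Delta}\le e^{CR\ell}\big(\theta\sqrt n/k_*\big)^{1/2}\le e^{-R\ell}=:\tau .
\]
We have $\tau\le e^{-\ell}\le\gamma/3$. Moreover $R^2\ell\ge\ell+\log s$, so $s\tau^R\le\gamma$. Theorem~\ref{THtransfer} and \eqref{EQnull} now yield
\[
\sum_{i=1}^s\Pro_1(f_i<0)\le s\,(2r^{-5}+2r^{-4}+\tau^R)\le C\gamma.
\]
For $f_{s+1}$ and $f_{s+2}$, Proposition~\ref{PROPstep} and \eqref{EQnull2} suffice. Thus all $s+2$ polynomials are nonnegative with $\Pro_1$-probability at least $1-C\gamma$.

On this event, $|\tilde\sigma-1|\le\gamma/4$, every $g_i(x')$ is nonnegative, and
\[
(\tilde\sigma+\eta)A(x')=\hat A(\tilde\sigma,\tilde w)+\eta I\succeq Q\succeq0.
\]
So $x'\in K$ and $\pi(x')\in\cA$. By \eqref{EQlin},
\[
e^{-2\delta}\,\Xi=(\tilde\sigma+\eta)\big(\pi(x')-I\big)+\eta\big(I-\pi(0)\big).
\]
The last term has norm at most $r^{-3}$, so it lies in $(\gamma/16)\,\cC$. The set $\cA-I$ is convex and contains $\cC$, which contains $0$. As $\eta\le\gamma/16$, we get $\Xi\in e^{\gamma/4}(1+3\gamma/8)(\cA-I)\subset(1+\gamma)(\cA-I)$.
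\end{proof}

\begin{cor}\label{CORtests}
Fix $a\ge1$, $\varepsilon>0$ and $0<\gamma<1/(2C_*)$. There is $b>0$ such that the following holds for all large $k$. Suppose that $n,p,s\le k^a$ and $m,\log r\le k^b$. If a set with a convex lift of type $(s,m,r)$ discriminates with margin $\gamma$, then
\[
\theta\ge k^{-\varepsilon}\,\frac{k\wedge\sqrt p}{\sqrt n}.
\]
\end{cor}

\begin{proof}
Increase $r$ if necessary so that Theorem~\ref{THtests} applies. For large $k$ we have $\ell\le3b\log k$. Choose $b$ with $C_*(3b+\sqrt{3ab})\le\varepsilon$.
\end{proof}

The exponent is optimal. The $p+1$ linear inequalities
\[
S_{ii}\le1+C_\gamma\sqrt{\log p/n}\quad(1\le i\le p),\qquad\tr S\le p+C_\gamma\sqrt{p/n}
\]
combine the diagonal and trace tests. By standard $\chi^2$ bounds, they discriminate with margin $\gamma$ once $n\ge C'_\gamma\log p$ and $\theta\ge C'_\gamma k_*\sqrt{\log p/n}$. So for $k^{2+\varepsilon}\le p\le k^a$ and $k\log p\lesssim n\le k^a$, the best such convex test loses a factor $k^{1/2+o(1)}$ against the minimax rate when $m$ and $\log r$ are $k^{o(1)}$.

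Some bound on the degree is necessary. Sum $(v^\top(S-I)v)^m$ over a net of $k$-sparse unit vectors, with $m$ even and of order $k\log p$. The $m$th root of this convex polynomial is within a constant factor of the $k$-sparse operator norm of $S-I$. A single inequality of that degree therefore attains the minimax rate.

\section{Lower bounds for convex relaxations}\label{SECrelax}

\subsection{The value under the null hypothesis}

\begin{theorem}\label{THrelax}
Every relaxation $\varphi$ of type $(m,r)$ with $r\ge n\vee p$ satisfies
\[
\E_0\,\varphi(\Sh)\ge1+\frac{c}{m^9\log^6r}\cdot\frac{k\wedge\sqrt p}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Choose feasible points $x_v$ with $\pi(x_v)=vv^\top$, and let $K_0$ be their convex hull. We work in its affine hull, normalized as in Lemma~\ref{LEMjohn}. There $\tr\pi(x)=1$, $A(0)=I$, and $0\preceq A\preceq2I$ on the unit ball. Chebyshev's bound on the growth of a polynomial, applied along lines, gives the first of the inequalities
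\begin{equation}\label{EQgrowth}
|A(x)|_{\rm op}\le2(2+2|x|)^m,\qquad|\nabla A(x)[u]|_{\rm op}\le4(4+2|x|)^m|u|.
\end{equation}
The second follows because, for a unit vector $u$, concavity places $\nabla A(x)[u]$ between $A(x+u)-A(x)$ and $A(x)-A(x-u)$.

Let $C_1,C_2$ be large integers. The other constants in this proof do not depend on them until the last line. Set
\[
J=\lceil C_1m\log r\rceil,\quad d=2J^2,\quad d'=C_2d,\quad D=d+md',\quad\theta=\frac{k_*}{18D^3\sqrt n}.
\]
Let $h$ be the shift \eqref{EQh}. By Lemma~\ref{LEMkappa}, $\sqrt D\,\kappa_D\le1/3$.

\emph{Step 1: a candidate point.} Let $L_{h,j}$ be the Hermite component of degree $j$ of the likelihood ratio $X\mapsto\exp(\ip{h,X}-|h|^2/2)$. Recall that $\E_0L_{h,j}L_{h',j}=\ip{h,h'}^j/j!$. Averaging over $(\xi,v)$, define polynomials in $X$ by
\[
F=\sum_{j\le D}\E_{\xi,v}[x_vL_{h,j}],\qquad\mu=\sum_{j\le D}\E_{\xi,v}[L_{h,j}],\qquad z=\tfrac12F_{\le d'}.
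\]
We have $\|F_j\|_2\le r\kappa_D^j$ and $\|\mu_j\|_2\le\kappa_D^j$. By \eqref{EQhyper},
\begin{equation}\label{EQmoments}
\|z\|_D\le r,\qquad\|F/2-z\|_D\le r3^{-d'},\qquad\|\mu-1\|_D\le1/2.
\end{equation}
Since $md\le D$, it follows from \eqref{EQgrowth} that
\begin{equation}\label{EQAnorm}
\|A(z)\|_d+\|\nabla A(z)\|_d\le e^{Cm\log r}.
\end{equation}

\emph{Step 2: feasibility.} Let $\Pi(X)$ be the projector onto the negative eigenspace of $T_1[A(z)](X)$. Let $Q\succeq0$ be the polynomial of degree at most $d$ that Lemma~\ref{LEMsquare} provides for $B=\Pi$ and $\delta=1$. By \eqref{EQhyper}, $\|Q\|_8\le e^{Cd}$. For each $X$, consider the affine function of $x$
\[
b(X)+\ip{y(X),x}=\big\langle Q,\ A(z)+\nabla A(z)[x-z]\big\rangle.
\]
By concavity it is at least $\ip{Q,A(x)}$. So it is nonnegative on $K_0$ for \emph{every} $X$, and in particular $b\ge0$. The coefficients $b$ and $y$ are polynomials of degree at most $D$. Hence
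\[
0\le\E\big[b(G+h)+\ip{y(G+h),x_v}\big]=\E_0\big[b\mu+\ip{y,F}\big].
\]
Now $\|b\|_2\le e^{Cd}$ by H\"older's inequality, and $(\mu-2)_+^2\le|\mu-1|^D$. Together with \eqref{EQmoments}, this gives
\[
\E_0\big[b+\ip{y,F/2}\big]\ge\E_0\big[b(1-\mu/2)\big]\ge-e^{Cd}2^{-D/2}.
\]
The left side is $\E_0\ip{Q,A(z)}+\E_0\ip{Q,\nabla A(z)[F/2-z]}$, and the second term is at most $e^{Cd}3^{-d'}$. We fix $C_2$ large enough that
\begin{equation}\label{EQpseudo}
\E_0\ip{Q,A(z)}\ge-e^{-d}.
\end{equation}

Interpolation between $L^1$ and $L^2$ gives
\[
\|T_1\Pi-Q\|_{d/(d-1)}\le(4re^{-J})^{1-2/d}(e^{Cd})^{2/d}\le C\sqrt r\,e^{-J/2}.
\]
By \eqref{EQAnorm}, \eqref{EQpseudo} and the self-adjointness of $T_1$,
\[
-\E_0\ip{\Pi,T_1[A(z)]}\le e^{-d}+C\sqrt r\,e^{-J/2+Cm\log r}\le e^{-J/4}
\]
for $C_1$ large. The left side is the expected sum of the absolute values of the negative eigenvalues of $T_1[A(z)]$. So the event $\cE=\{T_1[A(z)]\succeq-I\}$ has probability at least $1-e^{-J/4}$. On $\cE$, the point $x^*=T_1z/2$ is feasible, since Jensen's inequality gives
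\[
A(x^*)\succeq\tfrac12\big(A(T_1z)+A(0)\big)\succeq\tfrac12\big(T_1[A(z)]+I\big)\succeq0.
\]

\emph{Step 3: the objective.} Let $Z_0=\pi(0)$, which is a convex combination of the matrices $vv^\top$. We have
\[
\pi(x^*)-Z_0=\tfrac14\sum_{j\le d'}e^{-j}\,\E_{\xi,v}\big[(vv^\top-Z_0)L_{h,j}\big].
\]
This matrix has trace zero and $L^4$ norm at most $C$. Thus $Y=\ip{\Sh,\pi(x^*)-Z_0}$ equals $\ip{\Xi,\pi(x^*)-Z_0}$, and $\|Y\|_2\le Cr$. Only the term $j=2$ contributes to its mean. Since $\E\,vv^\top=I/p$,
\[
\E_0Y=\frac{e^{-2}}4\,\E\ip{\theta vv^\top,vv^\top-Z_0}=\frac{e^{-2}\theta}4\Big(1-\frac1p\Big)\ge\frac\theta{60}.
\]
Use the feasible point $x^*$ on $\cE$ and the feasible point $0$ elsewhere. Then
\[
\E_0\varphi(\Sh)\ge1+\E_0[Y\mathbf 1_\cE]\ge1+\theta/60-Cre^{-J/8}.
\]
Since $\theta\ge1/(18D^3r)$ and $D\le4C_2J^3$, the last term is at most $\theta/120$ for $C_1$ large. With $C_1$ and $C_2$ now fixed, $D\le Cm^3\log^2r$, and the theorem follows.
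\end{proof}

Berthet and Rigollet (2013a) considered hypothetical null bounds of order $1+\sqrt{k^\alpha\log p/n}$ with $\alpha<2$. Let $k\le\sqrt p$ and $r\ge n\vee p$. By Theorem~\ref{THrelax}, a relaxation of type $(m,r)$ can satisfy such a bound in expectation only if $m^9\log^6r\gtrsim k^{1-\alpha/2}/\sqrt{\log p}$.

\subsection{A consequence for extended formulations}

The correlation polytope $\mathrm{COR}_N$ is the convex hull of the matrices $uu^\top$ with $u\in\{0,1\}^N$.

\begin{cor}
Suppose that $\mathrm{COR}_{2p}$ is an affine image of $\{x:A(x)\succeq0\}$, where $A$ is a concave matrix polynomial of degree $m$ whose order and number of variables are at most $r$. Then
\[
m^9\log^6(r\vee p)\ge c\,p^{1/4}/\sqrt{\log p}.
\]
In particular, for fixed $m$ and large $p$, we have $r\ge\exp(p^{1/25})$.
\end{cor}

\begin{proof}
Take $k=\lfloor\sqrt p\rfloor$ and $n=p$, and write $u=(u^+,u^-)$. The function $\ip{u^+,u^-}+(\sum_iu_i-k)^2$ is nonnegative and affine in $uu^\top$, so its zeros define a face. The linear map induced by $u\mapsto(u^+-u^-)/\sqrt k$ sends this face onto the convex hull of $\{vv^\top:v\in\cV_k\}$. Restricting $A$ to the corresponding affine subspace shows that $\varphi(S)=\max_{v\in\cV_k}v^\top Sv$ is a relaxation of type $(m,r\vee p)$. A union bound over $\cV_k$ with $\chi^2$ tails gives $\E_0\varphi(\Sh)\le1+C\sqrt{k\log p/n}$. Compare this with Theorem~\ref{THrelax}.
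\end{proof}

Our results do not cover all polynomial time tests. Within convex programming, three questions remain open. We do not know whether Theorem~\ref{THtests} holds without a margin, or whether Theorem~\ref{THrelax} holds without concavity of the description. Also, for bounded degree and $r=s$, Theorem~\ref{THtests} is informative only up to about $\exp(c\log^2k/\log\log k)$ inequalities. We expect it to remain true up to $\exp(k^c)$.

\appendix
\section*{Appendix: Technical lemmas}
\setcounter{section}{1}\setcounter{lem}{0}

\begin{lem}\label{LEMtrig}
Let $\psi$ be a real trigonometric polynomial of degree at most $\Delta$, and let $\lambda>0$. Then $|\psi'|>\lambda|\psi|$ on at most a fraction $8\Delta^2/\lambda$ of the circle.
\end{lem}

\begin{proof}
We may assume $\psi\ne0$ and $\lambda\ge2\Delta$. Write $\psi(\omega)=e^{-\mathrm i\Delta\omega}P(e^{\mathrm i\omega})$, where $P$ has at most $2\Delta$ roots $z_j$. Then $|\psi'/\psi|\le\Delta+\sum_j|e^{\mathrm i\omega}-z_j|^{-1}$. If this exceeds $\lambda$, some root is within $4\Delta/\lambda$ of $e^{\mathrm i\omega}$. A disc of radius $t$ covers at most a fraction $t$ of the unit circle.
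\end{proof}

The next normalization is in the spirit of Bri\"et, Dadush and Pokutta (2015). It is the reason why we need no assumption on the coefficients.

\begin{lem}\label{LEMjohn}
Let $K_0$ be a compact convex set of dimension at most $r$, and let $A$ be a concave matrix polynomial with $A\succeq0$ on $K_0$. The affine hull of $K_0$ has affine coordinates in which $K_0$ contains the unit ball and lies in the ball of radius $r$. On this hull, $A\succeq0$ is equivalent to a concave matrix inequality, of no larger degree or order, for which $A(0)=I$, $A\preceq2I$ on the unit ball, and $A\preceq(r+1)I$ on $K_0$.
\end{lem}

\begin{proof}
John's theorem gives the coordinates. If $x\in K_0$, then $-x/r\in K_0$, so concavity gives $0\preceq A(x)\preceq(r+1)A(0)$. Similarly $A(x)\preceq2A(0)$ when $|x|\le1$. Thus $A(x)$ annihilates the kernel of $A(0)$ for $x\in K_0$. Being a polynomial, it does so on the whole affine hull. Restrict $A$ to the range of $A(0)$ and multiply on both sides by $A(0)^{-1/2}$.
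\end{proof}

\begin{lem}\label{LEMgauge}
Let $\cC\subset\mathbf S_p$ be compact and convex, with $\Pro_0(\Xi\notin\cC)\le1/2000$. Then $\cC$ contains the ball of radius $c/\sqrt n$ about $0$, and the gauge $\nu(S)=\inf\{t>0:S\in t\,\cC\}$ satisfies $\|\nu(\Xi)\|_2\le2$.
\end{lem}

\begin{proof}
For $Z\in\mathbf S_p$ with $|Z|=1$, the variable $Y=\ip{\Xi,Z}$ is centered, with $\|Y\|_2^2=2/n$ and $\|Y\|_4\le3\|Y\|_2$. H\"older's inequality gives $\E Y_+\ge\|Y\|_2/18$. By the Paley--Zygmund inequality, $Y\ge\|Y\|_2/36$ with probability at least $1/1296$. So the support function of $\cC$ is at least $c/\sqrt n$ in every direction, which is the first claim.

Now let $Y=\nu(\Xi)$ and $e^{2\delta}=3$. By convexity, $Y/3=\nu(T_\delta\Xi)\le T_\delta Y$, so hypercontractivity gives $\|Y\|_4\le3\|Y\|_2$. Hence $Y>\|Y\|_2/2$ with probability at least $1/144$. Since $\Pro_0(Y>1)\le1/2000$, we get $\|Y\|_2\le2$.
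\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ahmadi, A. A. and Parrilo, P. A. (2012). A convex polynomial that is not sos-convex. \emph{Math. Program.} \textbf{135}.

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.} \textbf{48}.

Berthet, Q. and Rigollet, P. (2013a). Optimal detection of sparse principal components in high dimension. \emph{Ann. Statist.} \textbf{41} 1780--1815.

Berthet, Q. and Rigollet, P. (2013b). Computational lower bounds for sparse PCA. arXiv:1304.0828.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. arXiv:1902.07380.

Bri\"et, J., Dadush, D. and Pokutta, S. (2015). On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.} \textbf{153}.

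Brown-Cohen, J. and Raghavendra, P. (2019). Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.

Chandrasekaran, V. and Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. \emph{Proc. Natl. Acad. Sci. USA} \textbf{110}.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. \emph{FOCS}.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} \textbf{62}.

Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. \emph{Ann. Statist.} \textbf{45}.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} \textbf{24}.

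Hopkins, S., Kothari, P., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017). The power of sum-of-squares for detecting hidden structures. arXiv:1710.05017.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press.

Kane, D. M. (2011a). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} \textbf{20}.

Kane, D. M. (2011b). A small PRG for polynomial threshold functions of Gaussians. \emph{FOCS}.

Kothari, P. K. and Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Krauthgamer, R., Nadler, B. and Vilenchik, D. (2015). Do semidefinite relaxations solve sparse PCA up to the information limit? \emph{Ann. Statist.} \textbf{43}.

Lasserre, J. B. (2010). On representations of the feasible set in convex optimization. \emph{Optim. Lett.} \textbf{4}.

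Lee, J. R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}.

Ma, T. and Wigderson, A. (2015). Sum-of-squares lower bounds for sparse PCA. arXiv:1507.06370.

OpenAI (2026). Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

Potechin, A. and Rajendran, G. (2020). Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253.

Saunderson, J. (2019). Certifying polynomial nonnegativity via hyperbolic optimization. \emph{SIAM J. Appl. Algebra Geom.} \textbf{3}.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} \textbf{43}.
\par}

\end{document}
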